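\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\caZ}{\mathcal{Z}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SG}{\textsf{Support Greedy}}
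\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\load}{load}

\title{The approximability of dictionary selection\\with arbitrary atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantees for dictionary selection vanish when a few candidate atoms are nearly dependent.
We study the problem with no assumption on the atoms.
For every fixed sparsity $s\ge3$, we show that the best polynomial-time approximation factor for selecting $k$ atoms lies strictly between polylogarithmic and polynomial.
A greedy algorithm loses a factor of at most $\exp(O(\log^{1-c_s}k))$, where $c_s>0$.
Under the randomized exponential time hypothesis, every polynomial-time algorithm loses $\exp(\Omega(\sqrt{\log k}))$.
For $s=2$, the same greedy algorithm loses only $O(\log^2k)$.
The analysis rests on an analogue of the girth bound for sparse vectors with arbitrary real entries.
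\end{abstract}

\section{Introduction}
A sparse representation describes a signal by a few atoms from a dictionary.
In \emph{dictionary selection}, introduced by Krause and Cevher~\cite{KC}, the dictionary is chosen from a finite list of candidates so as to fit a given data set.
One attraction of this formulation is that it admits approximation guarantees with no model for the data.
These guarantees do, however, require the \emph{candidates} to be well conditioned, in the sense of coherence~\cite{KC}, the submodularity ratio~\cite{DK}, or restricted strong concavity~\cite{FS}.
Candidates taken from a fine parameter grid, or from the data themselves, need not satisfy any of these conditions.

The problem is defined as follows.
We are given a set $V$ of $n$ atoms, which are the columns of $\bA\in\R^{d\times n}$, data points $\by_1,\dots,\by_T\in\R^d$, and integers $s\le k$.
We use the standard $\ell^2$-utility
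$f_t(Z)=\|\by_t\|_2^2-\min_{\bw}\|\by_t-\bA_Z\bw\|_2^2$.
This is the squared length of the projection of $\by_t$ onto the span of $Z\subseteq V$.
The task is to find $X\subseteq V$ with $|X|\le k$ that maximizes
\begin{equation}
h(X)=\sum_{t=1}^T\ \max_{Z\subseteq X\colon|Z|\le s}f_t(Z).
\end{equation}
For unbounded $s$, even evaluating $h$ is NP-hard~\cite{Nat}.
We therefore fix $s$, so that the only remaining difficulty is the choice of the dictionary.

That choice is still difficult because atoms can be complements.
If $\by_t$ is the difference of two nearly parallel atoms, then the pair explains all of $\by_t$, while each atom alone explains almost none of it.
Complementarity of this kind is typical of the densest $k$-subgraph problem, for which only polynomial approximation factors are known.
One might expect the same of dictionary selection.

\subsection{Our contribution}
We show that a subpolynomial factor is achievable for all atoms and all data, and that a polylogarithmic factor is not.
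Put $\gamma_s=1-2/(s^2-s+2)$, so that $\gamma_3=3/4$.
\begin{itemize}
\item For every fixed $s$, a deterministic algorithm, \SG, has approximation ratio
$\exp(-O((\log k\log\log k)^{\gamma_s}))$.
For $s=2$, its ratio is $\Omega(1/\log^2k)$ (Theorem~\ref{thm:alg}).
\item For every fixed $s\ge3$, no polynomial-time algorithm has ratio $2^{-0.1\sqrt{\log k}}$, unless the randomized exponential time hypothesis (ETH) fails.
This remains true if the algorithm may use $2^{0.1\sqrt{\log k}}k$ atoms (Theorem~\ref{thm:hard}).
\end{itemize}
Thus the approximability changes qualitatively between $s=2$ and $s=3$.
For $s\ge3$, both bounds have the form $\exp((\log k)^{\gamma+o(1)})$ with $0<\gamma<1$.
We do not close the gap between the exponents $1/2$ and $\gamma_s$.
Table~\ref{table} compares these results with earlier ones.

\begin{table}[t]
\centering
\caption{Ratios for the $\ell^2$-utility and fixed $s$. The parameters $m_\bullet$ and $M_\bullet$ are the restricted concavity and smoothness constants of~\cite{FS}. The first two methods are much faster than \SG, but their guarantees tend to zero as $s$ atoms approach linear dependence.}
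\label{table}
\begin{tabular}{lcc}
\toprule
Method & Approximation ratio & Arbitrary atoms\\\midrule
$\textsf{SDS}_{\textsf{MA}}$~\cite{KC,DK} & $\frac{m_1m_s}{M_1M_s}(1-1/\rme)$ & No\\[2pt]
\textsf{Replacement OMP}~\cite{FS} & $\Theta\bigl((m_{2s}/M_{s,2})^2\bigr)$ & No\\[2pt]
\SG, $s=2$ & $\Omega(1/\log^2k)$ & Yes\\[2pt]
\SG, $s\ge3$ & $\exp(-O((\log k\log\log k)^{\gamma_s}))$ & Yes\\\midrule
Hardness, $s\ge3$ & $\exp(-\Omega(\sqrt{\log k}))$ & \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Redundancy of sparse vectors}
The algorithm is simple, and the work lies in its analysis.
A graph with slightly more edges than vertices has a short cycle.
We prove an analogous statement for $s$-sparse vectors in $\R^k$: among any $k^{1+o(1)}$ of them, one is a linear combination of the others with coefficients of $\ell^1$-norm $k^{o(1)}$ (Theorem~\ref{thm:red}).
The bound does not depend on the sizes of the entries or on any condition number.
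It implies that a data point served well by one support of the optimal dictionary is typically also served by a support from a short list.

\paragraph{Generalized sparsity and the online setting}
The same ratios hold under block sparsity, under average sparsity, and in the online model of Fujii and Soma~\cite{FS}.

\subsection{Related work}
Krause and Cevher~\cite{KC} gave additive guarantees for incoherent atoms.
Das and Kempe~\cite{DK} obtained multiplicative guarantees through the submodularity ratio.
Fujii and Soma~\cite{FS} adapted an algorithm for two-stage submodular maximization~\cite{BMKS,SZKK} and handled a broad class of sparsity constraints.
Hardness of approximation is known for sparse regression with unbounded sparsity~\cite{FKT} and for minimizing sparsity in dictionary learning~\cite{Til}.
Neither result covers the objective $h$ with fixed $s$.

Theorem~\ref{thm:red} lies between graph spanners~\cite{ADDJS}, which treat incidence vectors, and volumetric spanners~\cite{HK}, which treat all vectors but lose a factor $\sqrt k$ in $\ell^1$-norm.
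Kelner, Koehler, Meka, and Rohatgi~\cite{KKMR} studied a closely related question for sparse regression.
They ask for a small set of features, not necessarily sparse, that correlates with every sparse vector in a given inner product.
For selection we need a representation by the given sparse vectors themselves.

Our proof bounds the absolute row sums of an orthogonal projection, in the spirit of the localization of electrical flows~\cite{SRS}.
It borrows three further ideas: cutting a graph into small-set expanders~\cite{ABS}, flattening leverage scores by down-weighting a few rows~\cite{CLMMPS}, and expanding an operator into connected interactions as in $N$-body theory~\cite{RS}.
The hardness proof starts from a theorem of Dinur and Manurangsi~\cite{DM}.
It uses vectors that decay along a tree, similar to those in~\cite{GMM}.

\paragraph{Organization}
Section~\ref{sec:pre} fixes notation.
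Section~\ref{sec:red} states the results on sparse vectors, and Section~\ref{sec:alg} derives the approximation guarantee from them.
Section~\ref{sec:hard} states the hardness result, and Section~\ref{sec:ext} gives the extensions.
The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and denote the standard unit vectors by $\be_i$.
For a set $S$, we abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ as $S+j$ and $S-j$.
A vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries.
The logarithms $\log$ and $\ln$ have bases $2$ and $\rme$.
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $s$, and asymptotic bounds refer to large $k$.
The optimal value of $h$ is $\OPT$.
Rescaling an atom does not change $h$, so we do not normalize atoms.

For a matrix $X$, we write $\|X\|$ for the operator norm, $\|X\|_{(p)}$ for the Schatten $p$-norm, and $\|X\|_\infty$ for the largest absolute row sum.
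The notation $|X|\le Y$ means that $|X(x,x')|\le Y(x,x')$ for all entries.

\subsection{Dense constraint satisfaction}
A \emph{dense 2-CSP} has $N$ variables over an alphabet $\Sigma$ and one binary constraint for each pair of variables.
Randomized ETH asserts that 3-SAT has no bounded-error algorithm running in subexponential time.

\begin{theorem}[{Dinur and Manurangsi~\cite[Theorem 1]{DM}}]\label{thm:DM}
Assume ETH, and fix $\epsilon>0$.
No polynomial-time algorithm distinguishes satisfiable dense 2-CSPs from those in which every assignment satisfies less than a $2^{(\log N)^{1/2+\epsilon}}/N$ fraction of the constraints.
\end{theorem}

This theorem is proved by a reduction from 3-SAT.
Under randomized ETH, it therefore excludes bounded-error algorithms as well.

\section{Redundancy of sparse vectors}\label{sec:red}
\begin{definition}[Redundancy]
Let $D\ge1$.
A vector $\bc$ is \emph{$D$-dominated} by $\bc_1,\dots,\bc_l$ if $\bc=\sum_i\lambda_i\bc_i$ for some $\lambda$ with $\|\lambda\|_1\le D$.
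The $s$-sparse vectors in $\R^k$ are \emph{$(m,D)$-redundant} if every list of $m$ such vectors has a member that is $D$-dominated by the other members.
\end{definition}

\begin{example}[No sparsity]
Every finite subset of $\R^k$ has a volumetric spanner, that is, at most $12k$ members that express all members with coefficients of $\ell^2$-norm at most one~\cite{HK}.
Hence arbitrary vectors are $(12k+1,\sqrt{12k})$-redundant.
Through Lemma~\ref{lem:greedy} below, this gives only the ratio $\Omega(1/k)$.
\end{example}

Sparsity improves this bound greatly.
The next two results are proved in Appendix~\ref{app:red}.

\begin{proposition}\label{prop:two}
The $2$-sparse vectors in $\R^k$ are $(3k,O(\log k))$-redundant.
\end{proposition}

\begin{theorem}\label{thm:red}
For every fixed $s\ge2$, the $s$-sparse vectors in $\R^k$ are $(m,D)$-redundant for some $m$ and $D$ with
\[
m/k,\ D\ \le\ \exp\bigl(O((\log k\log\log k)^{\gamma_s})\bigr).
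\]
\end{theorem}

Proposition~\ref{prop:two} follows from a linear dependence with small support.
For $s\ge3$ such a dependence need not exist, and the proof of Theorem~\ref{thm:red} is spectral.
We place the vectors as the rows of a matrix.
It is enough to enclose its column space in a subspace of small dimension whose orthogonal projection has small absolute row sums.
The main obstacle is that the matrix can have arbitrarily small singular values.
We use a trace identity that controls the projection through the interactions of fewer than $s$ positions, with no reference to these singular values.
A fixed-point argument then reweights the rows so that all these interactions are evenly spread.

The form of the bound cannot be improved much, as we show in Appendix~\ref{app:hard}.

\begin{proposition}\label{prop:lower}
For infinitely many $k$, the $3$-sparse vectors in $\R^k$ are not $(\lceil Dk\rceil,D)$-redundant with $D=2^{0.05\sqrt{\log k}}$.
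\end{proposition}

\section{Algorithm}\label{sec:alg}
\subsection{Support Greedy}
\SG{} adds a whole support in each step.
For a family $\caZ$ of subsets of $V$, each of size at most $s$, define
\[
g(\caZ)=\sum_{t=1}^T\max_{Z\in\caZ}f_t(Z),\qquad g(\varnothing)=0 .
\]
This is a facility location function, so it is monotone and submodular.
Moreover, $h(\bigcup\caZ)\ge g(\caZ)$.

\begin{algorithm}[h]
\caption{\SG}
\begin{algorithmic}[1]
\STATE Set $\caZ\gets\varnothing$.
\FOR{$i=1,\dots,\lfloor k/s\rfloor$}
\STATE Add to $\caZ$ a set $Z\subseteq V$ with $|Z|\le s$ that maximizes $g(\caZ\cup\{Z\})$.
\ENDFOR
\STATE \textbf{return} $X=\bigcup\caZ$.
\end{algorithmic}
\end{algorithm}

An optimal dictionary offers about $k^s$ supports, whereas $g$ counts only $\lfloor k/s\rfloor$.
Redundancy bounds the resulting loss.

\begin{lemma}\label{lem:greedy}
Suppose that the $s$-sparse vectors in $\R^k$ are $(m,D)$-redundant.
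Then some family $\caZ$ of at most $\lfloor k/s\rfloor$ supports satisfies
$g(\caZ)\ge\frac{k}{8smD^2}\OPT$.
\end{lemma}

\begin{proof}
Let $X^*$ be an optimal dictionary with optimal supports $Z_t^*$.
Discard the data points with $f_t(Z_t^*)=0$.
Let $\bv_t$ be the normalized projection of $\by_t$ onto the span of $Z_t^*$.
Then $f_t(Z_t^*)=\langle\by_t,\bv_t\rangle^2$, and $\bv_t=\bA_{X^*}\bc_t$ for an $s$-sparse vector $\bc_t$.
If $\bc_t$ is $D$-dominated by $(\bc_{t'})_{t'\in F}$, then
\begin{equation}\label{eq:transfer}
f_t(Z_t^*)\le D^2\max_{t'\in F}\langle\by_t,\bv_{t'}\rangle^2\le D^2\max_{t'\in F}f_t(Z_{t'}^*).
\end{equation}

Draw $2m+1$ indices independently, choosing $t$ with probability $f_t(Z_t^*)/\OPT$.
By redundancy, fewer than $m$ of the drawn vectors fail to be $D$-dominated by the other drawn vectors.
By symmetry, the last one is $D$-dominated by the first $2m$ with probability at least $1/2$.
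Hence there is a set $F$ with $|F|\le2m$ such that \eqref{eq:transfer} holds for data points carrying at least half of $\OPT$.
The family $\{Z_{t}^*\colon t\in F\}$ therefore has value at least $\OPT/(2D^2)$.

Split this family into at most $\lceil 2m/\lfloor k/s\rfloor\rceil$ parts of size at most $\lfloor k/s\rfloor$, or, more precisely, take a uniformly random subfamily of that size.
The best support of each data point survives with probability at least $\lfloor k/s\rfloor/(2m)\ge k/(4sm)$.
This proves the claim.
\end{proof}

\begin{theorem}\label{thm:alg}
Fix $s\ge2$.
For arbitrary atoms and data points, the output $X$ of \SG{} satisfies $|X|\le k$ and
\[
h(X)\ge\exp\bigl(-O((\log k\log\log k)^{\gamma_s})\bigr)\cdot\OPT .
\]
If $s=2$, then $h(X)\ge\Omega(1/\log^2k)\cdot\OPT$.
\end{theorem}

\begin{proof}
The greedy algorithm attains a $(1-1/\rme)$ fraction of the maximum of $g$ over families of $\lfloor k/s\rfloor$ supports~\cite{NWF}.
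Apply Lemma~\ref{lem:greedy} with Theorem~\ref{thm:red} or Proposition~\ref{prop:two}.
\end{proof}

\subsection{Complexity}
There are $O(n^s)$ supports.
Tabulating all values $f_t(Z)$ takes $O(n^sTd)$ arithmetic operations, and each greedy step takes $O(n^sT)$.
The total is $O(n^sT(d+k))$.
The partitions and weights in the proof of Theorem~\ref{thm:red} are never computed.

\section{Hardness of approximation}\label{sec:hard}
\begin{theorem}\label{thm:hard}
Fix $s\ge3$, and assume randomized ETH.
No polynomial-time algorithm finds, for every instance with sufficiently large $k$, a set $X\subseteq V$ with
\[
|X|\le2^{0.1\sqrt{\log k}}\,k
\qquad\text{and}\qquad
h(X)\ge2^{-0.1\sqrt{\log k}}\cdot\OPT .
\]
\end{theorem}

In the reduction, the atoms are slightly perturbed incidence vectors of the edges of a graph.
Three atoms are then nearly dependent exactly when they form a triangle.
For each triangle we would like a data point that rewards this triangle and no other.
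Linearity forbids this when there are more triangles than edges.
However, if the edge--triangle incidence graph is locally a tree, then the unwanted rewards can be made exponentially small in the depth of that tree.
Balancing the depth against the number of triangles per edge gives the exponent $\sqrt{\log k}$.
The proof is in Appendix~\ref{app:hard}.

\section{Extensions to generalized sparsity and the online setting}\label{sec:ext}
Let $\alpha$ be the ratio in Theorem~\ref{thm:alg}.

\paragraph{Block sparsity}
Here the data points are partitioned into blocks, and each block shares one support of size at most $s$~\cite{KC}.
We run \SG{} with one function $\sum_{t\in B}f_t$ for each block $B$.
In an orthonormal basis of the span of the optimal support of $B$, some vector $\bv_B$ carries at least a $1/s$ fraction of the value of $B$.
Since $\bv\mapsto(\sum_{t\in B}\langle\by_t,\bv\rangle^2)^{1/2}$ is a seminorm, \eqref{eq:transfer} holds with $sD^2$ in place of $D^2$.
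The ratio is $\alpha/s$.

\paragraph{Average sparsity}
Here the supports satisfy $|Z_t|\le s$ and $\sum_t|Z_t|\le s'$, where $s'\ge s$~\cite{CK}.
Put $r=\lfloor s'/s\rfloor$, and keep only the $r$ largest terms in the sum defining $g$.
The resulting function is
$\int_0^\infty\min\{r,|\{t\colon\max_{Z\in\caZ}f_t(Z)>\theta\}|\}\,\mathrm{d}\theta$,
so it is monotone and submodular, and its value is attained by feasible supports.
The optimum serves at most $s'\le2sr$ data points.
Applying Lemma~\ref{lem:greedy} to the best $r$ of them gives the ratio $\alpha/(2s)$.

\paragraph{Online setting}
Here a dictionary must be chosen before each data point is revealed~\cite{FS}.
Assume that $\|\by_t\|_2\le1$.
We run the online greedy algorithm of Streeter and Golovin~\cite{SG} on the ground set of all supports, with rewards $\max_{Z\in\caZ}f_t(Z)\in[0,1]$.
Its expected $(1-1/\rme)$-regret is $O(k\sqrt{T\log n})$.
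By Lemma~\ref{lem:greedy}, the same bound holds for the expected $\alpha$-regret against the best fixed dictionary.

\begin{remark}
It matters that all data points may use the same supports.
Individual matroid constraints~\cite{SZKK,FS} encode densest $k$-subgraph already for $s=2$.
Give each vertex $v$ the atom $\be_0+\xi\be_v$.
Give each edge $uv$ the data point $\be_u-\be_v$, and restrict its support to subsets of $\{u,v\}$.
This data point has value $2$ if both ends are selected, and at most $\xi^2$ otherwise.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ADDJS} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete Comput. Geom.}, 9:81--100, 1993.
\bibitem{ABS} S.~Arora, B.~Barak, and D.~Steurer. Subexponential algorithms for unique games and related problems. In \emph{FOCS}, 2010.
\bibitem{BMKS} E.~Balkanski, B.~Mirzasoleiman, A.~Krause, and Y.~Singer. Learning sparse combinatorial representations via two-stage submodular maximization. In \emph{ICML}, 2016.
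\bibitem{CK} V.~Cevher and A.~Krause. Greedy dictionary selection for sparse representation. \emph{IEEE J. Sel. Top. Signal Process.}, 5(5), 2011.
\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015. arXiv:1408.5099.
\bibitem{DK} A.~Das and D.~Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In \emph{ICML}, 2011. arXiv:1102.3975.
\bibitem{DM} I.~Dinur and P.~Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. In \emph{ITCS}, 2018. arXiv:1805.03867.
\bibitem{FKT} D.~Foster, H.~Karloff, and J.~Thaler. Variable selection is hard. In \emph{COLT}, 2015. arXiv:1412.4832.
\bibitem{FS} K.~Fujii and T.~Soma. Fast greedy algorithms for dictionary selection with generalized sparsity constraints. In \emph{NeurIPS}, 2018. arXiv:1809.02314.
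\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.
\bibitem{GMM} V.~Guruswami, P.~Manohar, and J.~Mosheiff. $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. In \emph{CCC}, 2022.
\bibitem{HK} E.~Hazan and Z.~Karnin. Volumetric spanners: An efficient exploration basis for learning. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Feature adaptation for sparse linear regression. In \emph{NeurIPS}, 2023.
\bibitem{KC} A.~Krause and V.~Cevher. Submodular dictionary selection for sparse representation. In \emph{ICML}, 2010.
\bibitem{Nat} B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 24(2):227--234, 1995.
\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 14:265--294, 1978.
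\bibitem{RS} M.~Reed and B.~Simon. \emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}. Academic Press, 1978.
\bibitem{SRS} A.~Schild, S.~Rao, and N.~Srivastava. Localization of electrical flows. In \emph{SODA}, 2018.
\bibitem{SZKK} S.~Stan, M.~Zadimoghaddam, A.~Krause, and A.~Karbasi. Probabilistic submodular maximization in sub-linear time. In \emph{ICML}, 2017.
\bibitem{SG} M.~Streeter and D.~Golovin. An online algorithm for maximizing submodular functions. In \emph{NIPS}, 2008.
\bibitem{Til} A.~M. Tillmann. On the computational intractability of exact and approximate dictionary learning. \emph{IEEE Signal Process. Lett.}, 22(1), 2015. arXiv:1405.6664.
\end{thebibliography}

\appendix

\section{Miscellaneous facts}
We use the Leray--Schauder theorem in finite dimension.

\begin{theorem}[{\cite[Theorem 11.6]{GT}}]\label{thm:LS}
Let $F\colon\R^m\times[-1,1]\to\R^m$ be continuous, with $F(\cdot,-1)=0$.
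Suppose that the set $\{\bz\colon F(\bz,\tau)=\bz\text{ for some }\tau\}$ is bounded.
Then $F(\cdot,1)$ has a fixed point.
\end{theorem}

The next lemma turns a bound on diagonal entries into an approximation with small entries.

\begin{lemma}\label{lem:trunc}
Let $l\ge1$ be an integer.
Suppose that all diagonal entries of $(XX^\top)^l$ and $(X^\top X)^l$ are at most $a$.
For every $\theta\in(0,1]$, there is a matrix $X'$ with $\|X-X'\|\le\theta$ whose entries have absolute value at most $a\theta^{-2l}$.
\end{lemma}

\begin{proof}
Take a singular value decomposition $X=\sum_i\sigma_iu_iv_i^\top$, and let $X'$ keep the terms with $\sigma_i>\theta$.
Then $|X'(x,x')|\le\theta^{1-2l}\sum_i\sigma_i^{2l}|u_i(x)||v_i(x')|$.
The sum is at most $a$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs for redundancy of sparse vectors}\label{app:red}
The zero vector is always dominated, so we assume that all given vectors are nonzero.

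\subsection{Sparsity two}
\begin{proof}[Proof of Proposition~\ref{prop:two}]
View the supports of the $3k$ vectors as edges and loops on $[k]$.
Repeatedly delete a vertex that meets at most two edges.
This removes at most $2k$ edges, so it leaves a nonempty multigraph in which every vertex meets at least three edges.

Take a breadth-first search tree in this multigraph, and put $l=\lceil\log k\rceil+3$.
Suppose that at most one non-tree edge meets the vertices of depth less than $l$.
Then each of these vertices has a child, and all but two have at least two children.
This gives at least $2^{l-2}>k$ vertices of depth $l$, which is impossible.

So there are two such non-tree edges.
Together with the tree paths from their ends to the root, they form a subgraph with at most $4l+2$ edges and with more edges than vertices.
The corresponding vectors are linearly dependent.
The one whose coefficient is largest in absolute value is $(4l+1)$-dominated by the others.
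\end{proof}

\subsection{A parametrized form of Theorem~\ref{thm:red}}
In the rest of this appendix, $s\ge2$ is fixed.
The letter $C$ denotes a constant that depends only on $s$ and may change from line to line.

\begin{theorem}\label{thm:param}
Let $1\le\Lambda\le\ln m$ and $16sk\le m^{1-2^{s+4}/\Lambda}$.
Put $q=\lceil s\Lambda\ln\ln m\rceil$.
Then the $s$-sparse vectors in $\R^k$ are $(m,\exp(Cq^{s(s-1)/2}))$-redundant.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Put $a=(\ln k\ln\ln k)^{\gamma_s}$, $\Lambda=(\ln k)/a$, and $m=\lceil k\exp(2^{s+6}a)\rceil$.
For large $k$ we have $1\le\Lambda\le\ln m$ and $m\le k^2$.
Hence $m^{2^{s+4}/\Lambda}\le\exp(2^{s+5}a)$, and Theorem~\ref{thm:param} applies.
We have $q=O((\ln k\ln\ln k)^{1-\gamma_s})$.
Since $(1-\gamma_s)s(s-1)/2=\gamma_s$, it follows that $q^{s(s-1)/2}=O(a)$.
\end{proof}

We now prove Theorem~\ref{thm:param}.
Write the given vectors as
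\[
\bc_i=\sum_{j=1}^sc_{ij}\be_{\pi_j(i)}\qquad(i\in[m]),
\]
padding with zero coefficients where necessary.
Let $P_j$ be the partition of $[m]$ according to the value of $\pi_j$.
It has at most $k$ blocks.

All matrices below act on $\R^{[m]\times[s]}$ unless stated otherwise.
For $B\subseteq[m]$, let $X_B$ be the principal submatrix of $X$ on $B\times[s]$, and let $\one_B$ be the coordinate projection onto $B\times[s]$.
For a partition $Q$, let $Q(i)$ be the block containing $i$.

\subsection{Refining the partitions}
We construct a partition $Q_S$ of $[m]$ for each nonempty $S\subseteq[s]$, and write $Q_j=Q_{\{j\}}$.
Let $J_S$ be the orthogonal projection that averages over each set $B\times[s]$ with $B\in Q_S$.
Its entries equal $1/(s|B|)$ within such a set and vanish elsewhere.

\begin{lemma}\label{lem:part}
The partitions can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] $Q_j$ refines $P_j$, and $Q_U$ refines $Q_S$ whenever $U\subseteq S$.
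\item[(ii)] $Q_1,\dots,Q_s$ have at most $m/8$ blocks in total.
\item[(iii)] $(J_SJ_UJ_S)^q(x,x)\le2^{Cq}J_{S\cup U}(x,x)$ for all nonempty $S,U\subseteq[s]$ and all coordinates $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H(Q)=\frac1m\sum_i\ln(m/|Q(i)|)$ be the entropy of a partition.
Among all families satisfying (i), choose one that maximizes
\[
\sum_{|S|\ge2}H(Q_S)-\Lambda\sum_{j=1}^sH(Q_j).
\]

\emph{Proof of (ii).}
Compare with the family in which $Q_j=P_j$ and all other partitions are trivial.
With $\rho_{ij}=|P_j(i)|/|Q_j(i)|\ge1$, the comparison gives
$\frac1m\sum_{i,j}\ln\rho_{ij}\le2^s(\ln m)/\Lambda$.
Hence at most $m/16$ pairs $(i,j)$ have $\rho_{ij}>m^{2^{s+4}/\Lambda}$.
The number of blocks is therefore
\[
\sum_{i,j}\frac1{|Q_j(i)|}\le\frac m{16}+sk\,m^{2^{s+4}/\Lambda}\le\frac m8 .
\]

\emph{Proof of (iii).}
If one of $S,U$ contains the other, then $J_SJ_U=J_{S\cup U}$ and the claim is clear.
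Otherwise fix $B\in Q_{S\cup U}$, and let $\Pr$ and $\E$ refer to the uniform distribution on $B$.
Let $B_1\subseteq B$ be a union of $Q_S$-blocks, and let $B_2\subseteq B$ be a union of $Q_U$-blocks.
Write $\mu_1,\mu_2,\mu$ for the probabilities of $B_1,B_2,B_1\cap B_2$, and assume that $\mu>0$.

For every nonempty $S'\subseteq S\cup U$, split each block of $Q_{S'}$ into its parts inside and outside $B_1\cap B_2$.
This preserves (i) and decreases no entropy.
Let $H_2$ be the binary entropy function, so that $x\ln(1/x)\le H_2(x)\le x\ln(\rme/x)$.
In units of $|B|/m$, the entropy of $Q_{S\cup U}$ grows by $H_2(\mu)$.
For $j\in S$, concavity shows that the entropy of $Q_j$ grows by at most $\mu_1H_2(\mu/\mu_1)$.
The same holds for $j\in U$ with $\mu_2$.
Put $\lambda=s\Lambda\ge2$.
Maximality gives
$\ln(1/\mu)\le\lambda\ln(\rme\mu_1/\mu)+\lambda\ln(\rme\mu_2/\mu)$, and hence
\begin{equation}\label{eq:sse}
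\mu\le\rme^2(\mu_1\mu_2)^\beta,\qquad\text{where }\beta=\frac1{2-1/\lambda}\in\Bigl(\frac12,\frac23\Bigr].
\end{equation}

Let $u\ge0$ be a function on $B$ that is constant on $Q_S$-blocks and has $\E u=1$.
Let $u'$ be its average over $Q_U$-blocks.
Put $F=\E u^2$ and $F'=\E u'^2=\E uu'$.
Since $\Pr(u>x)\le\min\{1/x,F/x^2\}$, we have
\[
\int_0^\infty\Pr(u>x)^\beta\,\mathrm{d}x\le\Bigl(\frac1{1-\beta}+\frac1{2\beta-1}\Bigr)F^{1-\beta}\le4\lambda F^{1-\beta},
\]
and likewise for $u'$.
Integrating \eqref{eq:sse} over the level sets of $u$ and $u'$ gives
$F'\le16\rme^2\lambda^2(FF')^{1-\beta}$.
Thus $F'\le(11\lambda)^4F^{1-1/\lambda}$.
The same holds with $S$ and $U$ exchanged.

Now fix $i\in B$.
Start from the indicator of $Q_S(i)$, scaled to have mean one, so that $F\le m$.
Average alternately over $Q_U$ and $Q_S$ for $q$ steps in total.
The resulting second moment $F_q$ satisfies
\[
\ln F_q\le4\lambda\ln(11\lambda)+\rme^{-q/\lambda}\ln m\le Cq,
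\]
where we used $\Lambda\le\ln m$.
Finally, $(J_SJ_UJ_S)^q=Y^\top Y$, where $Y=\cdots J_UJ_S$ has $q+1$ alternating factors.
For $x=(i,j)$, the diagonal entry is therefore $\|Y\be_x\|_2^2=F_q/(s|B|)$.
\end{proof}

\subsection{Interactions and a trace identity}
Fix partitions as in Lemma~\ref{lem:part}.

\begin{definition}[System]
A \emph{system on $R\subseteq[m]$} is a family of invertible $s\times s$ matrices $M_i$, $i\in R$.
It has one \emph{generator} for each $j\in[s]$ and each block $B\in Q_j$ with $B\subseteq R$.
This is the vector that equals $M_i\be_j$ on $\{i\}\times[s]$ for every $i\in B$, and vanishes elsewhere.
For $S\subseteq[s]$, let $W_S$ be the span of the generators with $j\in S$, and let $\Pi_S$ be the orthogonal projection onto $W_S$.
The \emph{interaction} of $S$ is
\[
\Delta_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\Pi_U,
\qquad\text{so that}\qquad
\Pi_S=\sum_{U\subseteq S}\Delta_U .
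\]
\end{definition}

The generators are linearly independent because the $M_i$ are invertible.
The matrices $\Pi_S$ and $\Delta_S$ are symmetric, block diagonal with respect to $Q_S$, and zero outside the rows and columns in $R\times[s]$.
We also have $\Delta_\varnothing=0$, $\|\Delta_S\|\le2^s$, and $\Pi_S\Delta_S=\Delta_S$.

A \emph{covering word} for $S$ is a product $\Delta_{U_1}\cdots\Delta_{U_l}$ with $l\le2s$, where $U_1,\dots,U_l$ are nonempty \emph{proper} subsets of $S$ whose union is $S$.
The next lemma bounds $\Delta_S$ in terms of smaller interactions.
No condition number appears in it.

\begin{lemma}\label{lem:trace}
Let $|S|\ge2$, let $B\in Q_S$, and let $p\ge2$ be even.
Then $\|(\Delta_S)_B\|_{(p)}\le C\nu$, where $\nu$ is the maximum of $\|w_B\|_{(p)}$ over all covering words $w$ for $S$.
\end{lemma}

\begin{proof}
Restrict all spaces and matrices to $B\times[s]$, and assume that $S=[r]$.
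Put
\[
Z=(\Pi_S-\Pi_{S-1})(\Pi_S-\Pi_{S-2})\cdots(\Pi_S-\Pi_{S-r}).
\]
We bound $Z-\Delta_S$ and $Z$ separately.

\emph{The difference $Z-\Delta_S$.}
We have $\prod_j(I-\Pi_{S-j})=I-\Pi_S+Z$, where the product is taken in increasing order of $j$.
Substitute $\Pi_{S-j}=\sum_{U\subseteq S-j}\Delta_U$ and expand.
Let $F_U$ be the sum of the terms whose index sets have union $U$.
For $U\subsetneq S$,
\[
\sum_{U'\subseteq U}F_{U'}=\prod_j(I-\Pi_{U-j})=I-\Pi_U .
\]
The last equality holds because a factor with $j\notin U$ equals $I-\Pi_U$ and absorbs all other factors.
M\"obius inversion gives $F_\varnothing=I$ and $F_U=-\Delta_U$ for nonempty $U\subsetneq S$.
Summing over all $U$ yields $Z=\Delta_S+F_S$.
Since $F_S$ is a signed sum of at most $C$ covering words, $\|Z-\Delta_S\|_{(p)}\le C\nu$.

\emph{The matrix $Z$.}
We use the argument behind the Hopf trace formula.
Let $(\phi_U)_{U\subseteq S}$ be the standard orthonormal basis of the exterior algebra generated by $\phi_1,\dots,\phi_r$.
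Let $\iota_j$ be contraction with $\phi_j$.
Consider the space $\bigoplus_{U\subseteq S}W_U\otimes\phi_U$, graded by $|U|$, with the maps
\[
\sfd(\bv\otimes\phi_U)=\sum_{l\in S\setminus U}\bv\otimes(\phi_l\wedge\phi_U),
\qquad
\eta_j(\bv\otimes\phi_U)=\Pi_{U-j}\bv\otimes\iota_j\phi_U .
\]
Then $\sfd^2=0$, so $\Theta_j=I-\sfd\eta_j-\eta_j\sfd$ commutes with $\sfd$.
It follows that every product of the $\Theta_j$ has the form $I-\sfd\eta-\eta\sfd$, where $\eta$ lowers the degree by one.
The trace of $\sfd\eta$ in one degree equals the trace of $\eta\sfd$ in the preceding degree.
Hence the alternating sum of the traces of such a product over all degrees equals
\begin{equation}\label{eq:euler}
\sum_{U\subseteq S}(-1)^{|U|}\dim W_U=0 .
\end{equation}
This sum vanishes because $\dim W_U=\sum_{j\in U}\dim W_{\{j\}}$ and $r\ge2$.

We next compute $\Theta_j$.
If $j\notin U$, then $\Theta_j(\bv\otimes\phi_U)=0$.
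If $j\in U$, we use $\iota_j(\phi_l\wedge\phi_U)=-\phi_l\wedge\iota_j\phi_U$ for $l\notin U$ to obtain
\[
\Theta_j(\bv\otimes\phi_U)=\bv'\otimes\phi_U+\sum_{l\in S\setminus U}\Pi_{U+l-j}\bv'\otimes(\phi_l\wedge\iota_j\phi_U),
\qquad\bv'=(\Pi_U-\Pi_{U-j})\bv .
\]
In degree $r$, the map $\Theta_j$ is thus $\Pi_S-\Pi_{S-j}$.
In every lower degree, each nonzero block of $\Theta_j$ has the form
\[
\pm\Pi_{U'}(\Pi_U-\Pi_{U-j})=\pm\sum_{U_1\subseteq U'}\ \sum_{U_2\colon j\in U_2\subseteq U}\Delta_{U_1}\Delta_{U_2}
\]
with $U,U'\subsetneq S$.
In these degrees, each block of $\Theta_1\cdots\Theta_r$ and of $\Theta_r\cdots\Theta_1$ is therefore a signed sum of at most $C$ covering words.

Apply \eqref{eq:euler} to $(\Theta_1\cdots\Theta_r\Theta_r\cdots\Theta_1)^{p/2}$.
Its trace in degree $r$ is $\tr(ZZ^\top)^{p/2}=\|Z\|_{(p)}^p$.
By H\"older's inequality for Schatten norms, its trace in each lower degree is at most $(C\nu)^p$ in absolute value.
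Hence $\|Z\|_{(p)}^p\le r(C\nu)^p$.
\end{proof}

\subsection{Pointwise bounds improve on average}
Let $P\ge1$.
We call a matrix $X$ \emph{$(S,P)$-flat} if, for every $\theta\in(0,1/2]$, there is a matrix $X'$ with
\[
\|X-X'\|\le\theta\qquad\text{and}\qquad|X'|\le\theta^{-P}J_S .
\]
Put $\kappa=2^{2s^2}$.
This bounds the norm of any product of at most $2s$ interactions.

\begin{lemma}\label{lem:prod}
Let $X$ be $(S,P)$-flat, let $Y$ be $(U,P)$-flat, and let $\|X\|,\|Y\|\le\kappa$.
Then $XY$ is $(S\cup U,CqP)$-flat.
If one of $S,U$ contains the other, then $XY$ is $(S\cup U,CP)$-flat.
\end{lemma}

\begin{proof}
Given $\theta$, approximate $X$ and $Y$ by $X'$ and $Y'$ with accuracy $\theta^c$, where $c=2s^2+4$.
Then $Z=X'Y'$ satisfies
\[
\|XY-Z\|\le(2\kappa+1)\theta^c\le\theta/2,\qquad|Z|\le\theta^{-2cP}J_SJ_U .
\]
If the sets are nested, then $J_SJ_U=J_{S\cup U}$ and we are done.
In general, $Z$ is block diagonal with respect to $Q_{S\cup U}$.
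By Lemma~\ref{lem:part}(iii), the diagonal entries of $(ZZ^\top)^q$ and $(Z^\top Z)^q$ are at most $\theta^{-4cPq}2^{Cq}$ times those of $J_{S\cup U}$.
Apply Lemma~\ref{lem:trunc} to each block with accuracy $\theta/2$.
The resulting matrix is within $\theta$ of $XY$, and is bounded entrywise by
$\theta^{-4cPq}2^{Cq}(2/\theta)^{2q}J_{S\cup U}\le\theta^{-CqP}J_{S\cup U}$.
\end{proof}

\begin{lemma}\label{lem:schatten}
Let $X$ be $(S,P)$-flat and zero outside the rows and columns in $R\times[s]$, with $\|X\|\le\kappa$.
For every $B\in Q_S$ and $p\ge2P+3$,
\[
\|X_B\|_{(p)}^p\le(4\kappa)^p\,|B\cap R|/|B| .
\]
\end{lemma}

\begin{proof}
Put $\mu=|B\cap R|/|B|$.
For $\theta\le1/2$, restrict the approximation $X'$ to $(B\cap R)\times[s]$.
The restriction has squared Frobenius norm at most $\theta^{-2P}\mu^2$.
So $X_B$ has at most $\theta^{-2P-2}\mu$ singular values larger than $2\theta$.
Taking $\theta=2^{-l}$ for $l=1,2,\dots$, we obtain
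\[
\|X_B\|_{(p)}^p\le\kappa^p2^{2P+2}\mu+\sum_{l\ge2}2^{(2-l)p}2^{l(2P+2)}\mu\le(2\kappa)^p\mu+4^p\mu\le(4\kappa)^p\mu.\qedhere
\]
\end{proof}

Let $C_0\ge1$ be $4\kappa$ times the constant in Lemma~\ref{lem:trace}, and put $\Gamma=2^{s+2}sC_0$.
Let $p_r=K_rq^{r-1}$, where $2=K_1\le K_2\le\dots\le K_s$ are even integers to be chosen.
The \emph{load} of $i\in[m]$ in a system is
\[
\load(i)=\sum_{\varnothing\ne S\subseteq[s]}\ \sum_{x\in\{i\}\times[s]}
\frac{(\Delta_S/\Gamma)^{p_{|S|}}(x,x)}{J_S(x,x)} .
\]
All terms are nonnegative because the exponents are even.
The load vanishes outside $R$.

\begin{lemma}\label{lem:boot}
The integers $K_r$ can be chosen, depending only on $s$, so that the following holds.
If a system on $R$ has $\load(i)\le1$ for all $i$, then $\sum_{i\in R}\load(i)\le|R|/4$.
\end{lemma}

\begin{proof}
The hypothesis gives, for every nonempty $U$ and every coordinate $x$,
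\begin{equation}\label{eq:cap}
\Delta_U^{p_{|U|}}(x,x)\le\Gamma^{p_{|U|}}J_U(x,x).
\end{equation}
By Lemma~\ref{lem:trunc}, applied to each block, $\Delta_U$ is $(U,Cp_{|U|})$-flat.
We claim that for $|S|=r\ge1$ and $B\in Q_S$,
\begin{equation}\label{eq:avg}
\tr(\Delta_S)_B^{p_r}\le C_0^{p_r}\,|B\cap R|/|B| .
\end{equation}
For $r=1$, the left side is $1$ if $B\subseteq R$ and $0$ otherwise, so the claim holds.

Let $r\ge2$, and consider a covering word for $S$.
We show by induction on the length that a prefix whose index sets have union $U$ is $(U,CK_{r-1}q^{|U|-1})$-flat.
This holds for each single factor.
When we append a factor, Lemma~\ref{lem:prod} multiplies the larger of the two flatness parameters by $C$ or by $Cq$.
The second case occurs only if the new union is strictly larger than both index sets, so the stated power of $q$ is preserved.
There are at most $2s$ factors, so the word is $(S,CK_{r-1}q^{r-1})$-flat.
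Choose $K_r\ge2CK_{r-1}+3$.
Then Lemmas~\ref{lem:schatten} and~\ref{lem:trace} give \eqref{eq:avg}.

By \eqref{eq:avg}, the set $S$ contributes at most
$s|B\cap R|(C_0/\Gamma)^{p_r}\le2^{-s-2}|B\cap R|$
to the total load of $B$.
Summing over $B$ and $S$ proves the lemma.
\end{proof}

\subsection{Reweighting the rows}
We now obtain the hypothesis of Lemma~\ref{lem:boot} by down-weighting a few indices.
Unlike leverage scores~\cite{CLMMPS}, loads need not be monotone in the weights, so we use a continuation argument.

\begin{lemma}\label{lem:weights}
Let $L_1,\dots,L_m$ be $s\times s$ matrices with positive determinants.
There are weights $\omega_i\in(0,1]$, at most $m/4$ of which differ from $1$, such that the system $(\omega_iL_i)_{i\in[m]}$ has all loads at most $1$.
\end{lemma}

\begin{proof}
Choose continuous paths $L_i(\tau)$, $\tau\in[0,1]$, of invertible matrices from $I$ to $L_i$.
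For $\bz\in\R^m$, put $\omega_i=\rme^{-z_i}$, and let $\load_{\bz,\tau}$ be the load in the system $(\omega_iL_i(\tau))_{i\in[m]}$.
It is continuous in $(\bz,\tau)$, since the generators are linearly independent.
Define
\[
F(\bz,\tau)_i=\max\{0,\ z_i+\load_{\bz,\tau}(i)-1\}\qquad(0\le\tau\le1),
\]
and $F(\bz,\tau)=(1+\tau)F(\bz,0)$ for $-1\le\tau<0$.
Every fixed point is nonnegative.
A fixed point with $\tau\ge0$ satisfies
\begin{equation}\label{eq:compl}
\load_{\bz,\tau}(i)\le1\ \text{ for all }i,\qquad\text{with equality if }z_i>0 .
\end{equation}
We show that the fixed points are bounded.

\emph{The range $\tau<0$.}
Here the matrices of the system are $\omega_iI$.
The spaces $W_{\{j\}}$ are mutually orthogonal, so $\Delta_S=0$ for $|S|\ge2$.
Let $i$ maximize $z_i$, so that $\omega_i$ is the smallest weight.
The only nonzero diagonal entry of $\Pi_{\{j\}}$ on $\{i\}\times[s]$ is
$\omega_i^2/\sum_{i'\in Q_j(i)}\omega_{i'}^2\le1/|Q_j(i)|$.
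Hence $\load_{\bz,0}(i)\le s^2/\Gamma^2<1$.
The fixed-point equation then forces $z_i=0$, and so $\bz=0$.

\emph{The range $\tau\ge0$.}
Suppose that there is a sequence of fixed points along which $\omega_{\min}=\min_i\omega_i$ tends to zero.
Pass to a subsequence on which $\tau$ converges and each ratio $\omega_i/\omega_{\min}$ converges in $[1,\infty]$.
Let $R$ be the set of indices whose ratio has a finite limit.
Then $R\ne\varnothing$.
By \eqref{eq:compl}, every $i\in R$ eventually has load exactly $1$.

Let $\Pi_S'$, $\Delta_S'$, and $W'_S$ belong to the system on $R$ with matrices $(\omega_i/\omega_{\min})L_i(\tau)$.
These systems converge to a system on $R$.
We claim that
\begin{equation}\label{eq:decouple}
\|(\Pi_S-\Pi_S')\one_R\|\to0 .
\end{equation}
If $R=[m]$, then $\Pi_S=\Pi_S'$.
Otherwise, note that $W_S'$ is spanned by those generators of $W_S$ whose blocks lie in $R$.
So $\Pi_S-\Pi_S'$ is an orthogonal projection.
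Each vector $\bw$ in its range has the form $(I-\Pi_S')\bv$, where $\bv$ is a combination of the remaining generators.
Let $\bb$ be the coefficient vector of this combination.
The matrices $L_i(\tau)$ and their inverses are uniformly bounded, and the block of each remaining generator meets $[m]\setminus R$.
Thus there are constants $a,a'>0$, fixed along the sequence, such that
\[
\|\one_R\bw\|_2\le\|\one_R\bv\|_2\le a\|\bb\|_2\max_{i\in R}\omega_i,
\qquad
\|\bw\|_2\ge\|\one_{[m]\setminus R}\bv\|_2\ge a'\|\bb\|_2\min_{i\notin R}\omega_i .
\]
The ratio of the two weights tends to zero, which proves \eqref{eq:decouple}.

Since $\Delta_S'$ commutes with $\one_R$, induction on $p$ gives $(\Delta_S^p-\Delta_S'^{\,p})\one_R\to0$ for each fixed $p$.
So the limiting system on $R$ has load exactly $1$ at every index of $R$.
This contradicts Lemma~\ref{lem:boot}.

By Theorem~\ref{thm:LS}, there is a fixed point with $\tau=1$.
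By \eqref{eq:compl}, all its loads are at most $1$, and every index with $\omega_i<1$ has load $1$.
Lemma~\ref{lem:boot} with $R=[m]$ shows that there are at most $m/4$ such indices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:param}}
\begin{lemma}\label{lem:rows}
If all loads of a system are at most $1$, then $\|\Pi_{[s]}\|_\infty\le D_0$, where $D_0=\exp(Cq^{s(s-1)/2})$.
\end{lemma}

\begin{proof}
Let $N_r$ be the maximum of $1$ and of $\|\Pi_S\|_\infty$ over $|S|\le r$.
Fix $S$ with $|S|=r\ge1$, and put $p=p_r$.
The matrix $Y=I-\Pi_S+\Delta_S$ is a signed sum of $I$ and of projections $\Pi_U$ with $U\subsetneq S$.
Hence $\|Y\|_\infty\le2^sN_{r-1}$.
Since $(I-\Pi_S)\Delta_S=\Delta_S(I-\Pi_S)=0$, we have
\[
Y^p=I-\Pi_S+\Delta_S^p .
\]
The matrix $\Delta_S^p$ is positive semidefinite and block diagonal, so \eqref{eq:cap} gives $|\Delta_S^p|\le\Gamma^pJ_S$.
Therefore
\[
N_r\le1+(2^sN_{r-1})^{p_r}+\Gamma^{p_r}\le(CN_{r-1})^{p_r}.
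\]
Starting from $N_0=1$, we obtain $\ln N_s\le Cp_1\cdots p_s\le Cq^{s(s-1)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
For each $i$, fix an $s\times s$ matrix with positive determinant and first row $(c_{i1},\dots,c_{is})$.
Let $L_i$ be obtained from it by multiplying the other rows by $\delta>0$.
Take the weights $\omega_i$ of Lemma~\ref{lem:weights}, and let $\Pi=\Pi_{[s]}$ in the resulting system.

By Lemma~\ref{lem:part}(ii), $\tr\Pi\le m/8$.
So at most $m/4$ indices have $\Pi((i,1),(i,1))>1/2$.
Hence some index $i^*$ has both $\omega_{i^*}=1$ and $\Pi((i^*,1),(i^*,1))\le1/2$.

Let $G$ be the matrix with $k$ columns whose row $(i,l)$ is
$\omega_i\sum_jL_i(l,j)\be_{\pi_j(i)}^\top$.
Each column of $G$ is a sum of generators, since $Q_j$ refines $P_j$.
Thus $\Pi G=G$.
Row $(i,1)$ of $G$ is $\omega_i\bc_i^\top$, and all other rows tend to zero with $\delta$, uniformly in the weights.
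Row $(i^*,1)$ of the identity $\Pi G=G$ therefore reads
\[
\bc_{i^*}=\sum_{i=1}^m\Pi((i^*,1),(i,1))\,\omega_i\bc_i+o(1)\qquad(\delta\to0).
\]
Here we used that the bound $D_0$ of Lemma~\ref{lem:rows} does not depend on $\delta$.
Move the term $i=i^*$ to the left and divide.
This shows that $\bc_{i^*}$ is within $o(1)$ of the set of vectors that are $2D_0$-dominated by $(\bc_i)_{i\ne i^*}$.
That set is closed.
Letting $\delta\to0$ along a sequence on which $i^*$ is constant completes the proof.
\end{proof}

\section{Proofs for the lower bounds}\label{app:hard}
\subsection{A graph with nearly independent triangles}
For large $N$, put
\[
\rho=2^{\sqrt{\log N}},\qquad L=\lfloor\sqrt{\log N}/10\rfloor,\qquad p=\sqrt{\rho/N}.
\]
Let $H$ be the random graph on $[N]$ with edge probability $p$, and let $K$ be its number of edges.
A triangle of $H$ is \emph{bad} if it lies in a set of $v\le2L+5$ vertices that spans at least $2v-2$ edges.
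Otherwise it is \emph{good}.

\begin{lemma}\label{lem:graph}
With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(i)] All degrees are $N^{1/2+o(1)}$, so $K=N^{3/2+o(1)}$. Every edge lies in between $\rho/2$ and $2\rho$ triangles.
\item[(ii)] Every set of $a\le N^{0.49}$ vertices spans at most $200a$ edges.
\item[(iii)] There are at least $K\rho/7$ good triangles.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from Chernoff bounds, since $\rho/\log N\to\infty$.
Item (ii) fails with probability at most
$\sum_aN^a(ap)^{200a}\le\sum_{a\ge1}N^{(-1+o(1))a}=o(1)$.
For $v\le2L+5$, the expected number of $v$-sets spanning at least $2v-2$ edges is at most
\[
N^vv^{4v}p^{2v-2}=N\rho^{v-1}v^{4v}\le N^{1.2+o(1)} .
\]
Each such set contains at most $v^3$ triangles.
So, with probability $1-o(1)$, there are at most $N^{1.3}$ bad triangles.
By (i), there are at least $K\rho/6$ triangles in total, and (iii) follows.
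\end{proof}

Orient the edges of $H$ arbitrarily.
For a triangle $t$, let $\partial t\in\{0,\pm1\}^{K}$ be the unit flow around $t$.

\begin{lemma}\label{lem:tree}
For every good triangle $t$, there is a vector $\bb_t\in[-1/3,1/3]^K$ such that
$\langle\bb_t,\partial t\rangle=1$ and $|\langle\bb_t,\partial t'\rangle|\le2^{-L}$ for all triangles $t'\ne t$.
\end{lemma}

\begin{proof}
Consider the bipartite incidence graph between the edges and the triangles of $H$.
We first show that the ball of radius $2L+2$ around $t$ induces a tree.
Otherwise, two shortest paths from $t$ give a family of at most $2L+3$ triangles, including $t$, whose incidence graph is connected and has a cycle.
List this family starting from $t$, so that each triangle shares an edge with an earlier one.
A triangle that adds a new vertex adds exactly two new edges.
As long as every triangle does so, the incidence graph remains a tree, and the covered edges form no triangles other than the listed ones.
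So some triangle adds no vertex, and the first such triangle adds at least one edge.
The family therefore covers $v\le2L+5$ vertices and at least $2v-2$ edges.
This contradicts the assumption that $t$ is good.

We now define $\bb_t$ along the tree.
Give the three edges of $t$ the values $\pm1/3$, with signs such that $\langle\bb_t,\partial t\rangle=1$.
For $l=1,\dots,L$, each triangle $t'$ at distance $2l$ has a parent edge of absolute value $2^{1-l}/3$.
Give its two child edges the values $\pm2^{-l}/3$, with signs such that $\langle\bb_t,\partial t'\rangle=0$.
Set all remaining entries to zero.
A triangle at distance $2L+2$ has just one nonzero edge, of absolute value $2^{-L}/3$.
More distant triangles have none.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $k=K$ and the vectors $\partial t$ for good triangles $t$.
There are at least $k\rho/7$ of them.
If $\partial t=\sum_{t'\ne t}\lambda_{t'}\partial t'$, then pairing with $\bb_t$ gives $\|\lambda\|_1\ge2^L$.
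Since $\log k=(3/2+o(1))\log N$, both $\rho/14$ and $2^L$ exceed $2^{0.05\sqrt{\log k}}$ for large $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
Take a dense 2-CSP with $N$ variables, as in Theorem~\ref{thm:DM} with $\epsilon=1/4$.
We may assume that $N$ is large, since otherwise exhaustive search takes polynomial time.
Then either the CSP is satisfiable, or every assignment satisfies at most $N^{1.1}$ constraints.
Sample $H$ on the set of variables, and assume that Lemma~\ref{lem:graph} holds.

\paragraph{The instance}
Let $\hat H$ be the graph on $[N]\times\Sigma$ that joins $(u,\sigma)$ to $(v,\sigma')$ whenever $uv$ is an edge of $H$ and $(\sigma,\sigma')$ satisfies the constraint on $uv$.
Each edge $e$ of $\hat H$ lies over an edge $\bar e$ of $H$ and inherits its orientation.
Each triangle of $\hat H$ lies over a triangle of $H$.

Put $r=s-3$ and $k=K+r$.
We work in $\R^{V(\hat H)}\oplus\R^r\oplus\R^{E(\hat H)}$.
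There are $r$ \emph{special atoms} $(0,\be_l,0)$, $l\in[r]$.
For each edge $e$ of $\hat H$ from $x$ to $x'$, there is an \emph{edge atom}
\[
(\be_x-\be_{x'},\ \bg_e,\ \xi\be_e).
\]
Here $\xi>0$ is chosen below.
The entries of the vectors $\bg_e$ are independent uniform integers in $[100sn^s]$, where $n$ is the number of atoms.

There is one data point for each triangle $t$ of $H$ whose ball of radius $2L+2$ in the incidence graph is a tree.
This condition can be tested in polynomial time, and it holds for all good triangles.
It is all that the construction of $\bb_t$ in Lemma~\ref{lem:tree} uses.
The data point is
\[
\by_t=\Bigl(0,\ 0,\ \sum_{e}\bb_t(\bar e)\,\be_e\Bigr).
\]
Thus $T\ge K\rho/7$.

\paragraph{The value of a support}
Call a support \emph{exceptional} if it consists of a triangle of $\hat H$ and all $r$ special atoms.
We claim that, with probability at least $0.99$, every other set of at most $s$ atoms is linearly independent when $\xi=0$.

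Consider such a set, with $l$ special atoms and $a\le s-l$ edges.
Let $c$ be the dimension of the cycle space of these edges.
If $a\ge4$, then $c\le a-3\le r-l$, because a simple graph with at least four edges has rank at least three.
If the edges form a triangle, then $c=1\le r-l$, because the set is not exceptional.
In all other cases $c=0$.
So there is a choice of the $\bg_e$ that makes the set independent:
assign distinct unit vectors, other than those of the $l$ special atoms, to the $c$ edges outside a spanning forest, and assign zero to the rest.
Some maximal minor is therefore a nonzero polynomial of degree at most $s$ in the entries of the $\bg_e$.
The claim follows from the Schwartz--Zippel lemma and a union bound over at most $n^s$ sets.

For $\xi=0$, the Gram matrix of an independent set has polynomially bounded integer entries and determinant at least one.
So its smallest eigenvalue is at least some $\lambda_0=n^{-O(1)}$, where we take $\lambda_0\le1$.
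Choose a rational, inverse-polynomial $\xi$ with $s\xi^2/\lambda_0\le4^{-L}$.
Since $f_t(Z)=\max_{\bw}\langle\by_t,\bA_Z\bw\rangle^2/\|\bA_Z\bw\|_2^2$, every non-exceptional support satisfies
$f_t(Z)\le s\xi^2/\lambda_0\le4^{-L}$.

Now let $Z$ be exceptional, with its triangle lying over $t'$.
The special atoms span $\R^r$, on which $\by_t$ vanishes, so we may ignore these coordinates.
The Gram matrix of the three edge atoms then has eigenvalues $\xi^2$, $3+\xi^2$, and $3+\xi^2$.
The first eigenvector is the flow around the triangle.
Hence
\[
0\le f_t(Z)-\tfrac13\langle\bb_t,\partial t'\rangle^2\le\xi^2/9 .
\]
In summary, $1/3\le f_t(Z)\le1$ if $Z$ is exceptional and lies over $t$, and $f_t(Z)\le4^{-L}$ for every other support.

\paragraph{Completeness}
A satisfying assignment selects a copy of $H$ in $\hat H$.
Its $K$ edges and the special atoms form a dictionary of size $k$.
Therefore $\OPT\ge T/3$.

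\paragraph{Soundness}
Suppose that every assignment satisfies at most $N^{1.1}$ constraints.
Let $X$ have at most $K\sqrt\rho$ atoms, and view its edge atoms as a subgraph of $\hat H$.
We count the triangles of $H$ that lie under a triangle of $X$.
Call a vertex of $\hat H$ \emph{light} if its degree in $X$ is at most $N^{0.49}$, and \emph{heavy} otherwise.

The neighbors of a light vertex of degree $a$ lie over at most $a$ variables.
By Lemma~\ref{lem:graph}(ii), the triangles of $X$ through this vertex lie over at most $200a$ triangles of $H$.
So light vertices account for at most $400K\sqrt\rho$ triangles.

There are at most $2K\sqrt\rho/N^{0.49}=N^{1.01+o(1)}$ heavy vertices.
Hence at most $N^{0.91+o(1)}$ variables have more than $N^{0.1}$ heavy labels.
These variables meet at most $N^{1.41+o(1)}$ edges of $H$.
Give each other variable a uniformly random heavy label, if it has one.
An edge between two such variables that lies under an edge with two heavy ends is then satisfied with probability at least $N^{-0.2}$.
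So there are at most $N^{1.3}$ edges of this kind.
By Lemma~\ref{lem:graph}(i), the triangles with three heavy vertices lie over at most $2\rho N^{1.41+o(1)}\le K$ triangles of $H$.

Combining the two counts with the values of the supports gives
\[
h(X)\le401K\sqrt\rho+4^{-L}T\le\bigl(2807\rho^{-1/2}+4^{-L}\bigr)T=O\bigl(2^{-0.2\sqrt{\log N}}\bigr)\,T .
\]

\paragraph{Conclusion}
For large $N$, we have $0.1\sqrt{\log k}\le0.13\sqrt{\log N}$.
An algorithm as in the theorem therefore returns at most $K\sqrt\rho$ atoms.
If the CSP is satisfiable, the value of its output is at least $2^{-0.13\sqrt{\log N}}T/3$, which exceeds the soundness bound.
Since $h$ can be evaluated in polynomial time for fixed $s$, we can distinguish the two cases of Theorem~\ref{thm:DM} with bounded error.
This contradicts randomized ETH.
\qed

\end{document}
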